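# MINIMUM ABERRATION DESIGN PAIRS UNDER THE GENERAL CRITERION OF CHENG AND TANG

Claude

*Autonomous unpublished manuscript*

The general aberration criterion of Cheng and Tang (2005) ranks regular two-level designs of $n$ runs when the main effects of $m$ factors and $S$ further effects are to be estimated. Their complementary design theory yields designs that minimize the leading component of the word length pattern when $n-m$ is a power of two. This paper treats all $m$ and $S$, and the whole pattern. We first characterize all design pairs that minimize the leading component. We then show that, whenever this minimum is positive, either an explicit set of consecutive columns has minimum aberration, or the problem is equivalent to a smaller one in which the leading component vanishes. It follows that the designs of Cheng and Tang have minimum aberration if and only if $S<3(n-m)/4$. Applications are given to experiments with important 2-factor interactions.

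**1. Introduction.** We study the choice of a regular two-level design when $m$ main effects and $S$ additional effects must be estimated and the remaining interactions may bias the estimates. For $S=0$, the standard criterion is minimum aberration [Fries and Hunter (1980)]. Chen and Hedayat (1996) found the designs with the fewest words of length three. Tang and Wu (1996) and Suen, Chen and Wu (1997) expressed the word length pattern through the complementary design. Juan and Palomo (2002) and Butler (2003) reduced the construction of $n$-run designs with $m\ge n/2$ to smaller run sizes. For $S>0$, most work concerns particular additional effects, namely block effects [Chen and Cheng (1999), Xu (2006) and Zhao, Li and Karunamuni (2013)] or 2-factor interactions [Ke and Tang (2003)].

Cheng and Tang (2005) placed these situations under one word length pattern $(N_2,N_3,\ldots)$. Their Theorem 2 expresses the pattern through the complementary columns, and their Theorem 3 uses this to minimize $N_2$ when $n-m$ is a power of two. Other values of $m$, and the later components, were left open. A recent rearrangement inequality of Huczynska, Rakhmonov and Yip (2026), although not stated for designs, gives the minimum of $N_2$ for all $m$ and $S$, together with one minimizer. That minimizer need not have minimum aberration. To optimize the whole pattern one has to find all minimizers of $N_2$ and compare them on every later component, and this is what we do.

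Section 2 characterizes the pairs with weak minimum aberration. Section 3 contains the main result, which covers every case in which $N_2$ cannot be made zero. Section 4 applies it to the designs of Cheng and Tang and to requirement sets of 2-factor interactions.

We close this section with notation. Let $n=2^k$, and identify the columns of the saturated design $H_k$ with the nonzero vectors of $V=\mathbb F_2^k$, so that multiplying columns means adding vectors. Label the vectors $0,\ldots,n-1$ by binary expansion (Yates order), and let $[u,v)$ be the set with labels $u,\ldots,v-1$. Arithmetic in the endpoints of an interval is ordinary integer arithmetic. We write $\triangle$ for symmetric difference and $\langle C\rangle$ for the span of $C$. The *period* of a set $P$ is the subspace $\{z:P+z=P\}$. Two sets, or pairs of sets, are *isomorphic* if a linear bijection maps one to the other.

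Partition $H_k$ into $(D_1,D_2,D_3)$, where $D_1$ carries the $m$ main effects and $D_2$ the $S$ additional effects. The pattern of Cheng and Tang (2005) is

$$
N_j=(j+1)A_{j+1}(D_1)+(m-j+1)A_{j-1}(D_1)+B_j(D_1,D_2),\qquad 2\le j\le m. \tag{1}
$$

Here $A_j$ counts defining words of length $j$, and $B_j$ counts defining words with $j$ letters from $D_1$ and one from $D_2$. We record a partition by

$$
D=D_1,\qquad C=D_3\cup\{0\},\qquad c=|C|=n-m-S.
$$

Thus an *$(m,c)$-pair* in $V$ is a pair $(D,C)$ of disjoint sets of sizes $m$ and $c$ with $0\in C$. It has *weak minimum aberration* if it minimizes $N_2$, and *minimum aberration* if it sequentially minimizes $N_2,N_3,\ldots$.

As in Theorem 3 of Cheng and Tang (2005), the comparison is over all partitions of the given sizes. This is exactly the design problem when the additional effects are the main effects of $S$ minor factors. Other additional effects restrict $D_2$, and we return to them in Section 4. We do not require $D$ to span $V$, which is automatic for $m\ge n/2$.

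Throughout, $q$ is the least power of two with $q\ge c$, and $d$ is the distance from $m$ to the nearest multiple of $q$. Hence $d\le q/2<c$.

## 2. Design pairs with weak minimum aberration.

2.1. *A moment form of the criterion.* For sets $X$ and $C$, let $T_j(X,C)$ be the number of ordered $j$-tuples from $X$, repetitions allowed, whose sum is in $C$. Put $\tau_j(X)=T_j(X,\{0\})$. Replacing word counts by such moments is a device of Xu (2003) and Butler (2003).

LEMMA 1. (i) *We have $2N_2=m^2-T_2(D,C)$. A pair has minimum aberration if and only if it sequentially maximizes $T_2(D,C),T_3(D,C),\ldots$.*

(ii) *If $Y$ and $C$ lie in a subspace $G$, then $T_j(G\setminus Y,C)-(-1)^jT_j(Y,C)$ depends only on $j$, $|G|$, $|Y|$ and $|C|$.*

PROOF. The three terms in (1) count the $j$-subsets of $D$ whose sum is, respectively, a column of $D$ outside the subset, a column in the subset, and a column of $D_2$. So $N_j=\binom mj-M_j$, where $M_j$ counts the $j$-subsets with sum in $C$. Classify a tuple by the set of entries occurring an odd number of times. This gives $T_j=j!M_j+\sum_{i<j}\alpha_{ij}M_i$, where $\alpha_{ij}$ depends only on $i$, $j$ and $m$. Since $M_0=1$, $M_1=0$ and $T_2=2M_2+m$, part (i) follows.

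For (ii), expand the $j$-fold convolution of $1_G-1_Y$. Every term containing $1_G$ is constant on $G$, with a value determined by the sizes. □

Part (ii) with $G=V$ and $Y=D_2\cup C$ is the moment form of the complementary design identity of Cheng and Tang (2005).

2.2. *An inequality and its cases of equality.* Define

$$
g_X(z)=\tfrac12|X\triangle(X+z)|,\qquad \partial(X,C)=\sum_{z\in C}g_X(z)=|X||C|-T_2(X,C).
$$

The inequality in the next lemma is a case of Theorem 1.3 of Huczynska, Rakhmonov and Yip (2026). What we add is the description of equality. We use their one-dimensional compression, which is related to those of Bollobás and Leader (1996) and Green and Tao (2009). However, we compress only in directions for which the extremal structure can be traced back, and we let the size of $C$ vary.

LEMMA 2. *Let $X,C\subseteq V$, not necessarily disjoint, with $|X|=m$, $|C|=c$ and $0\in C$. Then $\partial(X,C)\ge d(c-d)$. Equality holds if and only if*

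$$
X=P\triangle R,\quad\text{where } P+C=P,\quad |R|=d,\quad R+R\subseteq C. \tag{2}
$$

*In particular, it holds for $X=[0,m)$ and $C=[0,c)$.*

PROOF. Fix $m$. Write $d_c$ for the value of $d$ belonging to $c$, and put $\phi(c)=d_c(c-d_c)$. The sequence $d_c$ is nondecreasing, and $d_1=0$. It can change only when $c$ is a power of two, and then $d_{c+1}\in\{d_c,c-d_c\}$. Thus always $\phi(c)=d_{c+1}(c-d_{c+1})$, and so

$$
\phi(c)=d_1+\cdots+d_c. \tag{3}
$$

Put $\Delta(X,C)=\partial(X,C)-\phi(|C|)$. Call $(X,C)$ *nearly periodic* if there is a set $P$ with $P+C=P$ such that $R=X\triangle P$ has $d_{|C|}$ elements. In that case $g_X=g_R$ on $C$, so

$$
\partial(X,C)=dc-T_2(R,C)\ge d(c-d),
$$

with equality exactly when $R+R\subseteq C$.

Now minimize $\Delta$ over all $X$ of size $m$ and all $C\ni0$ of any size. The minimum is at most $\Delta(X,\{0\})=0$. It therefore suffices to show that every minimizer is nearly periodic. Call a minimizer that is not nearly periodic *exceptional*.

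Suppose first that $(X,C)$ is a minimizer and $C$ is a subspace. Let $x_i$ be the number of points of $X$ in the $i$th coset of $C$, and let $y_i=\min(x_i,c-x_i)$. If $P$ is the union of the cosets with $x_i>c/2$, then $|X\triangle P|=\sum y_i\ge d$. If $\sum y_i>d$, choose $0\le y_i'\le y_i$ with $\sum y_i'=d$. As $y(c-y)$ is strictly increasing on $[0,c/2]$,

$$
\partial(X,C)=\sum y_i(c-y_i)>\sum y_i'(c-y_i')\ge d(c-d),
$$

which is impossible for a minimizer. So $(X,C)$ is nearly periodic.

Suppose next that an exceptional pair exists. Choose an exceptional $(X,C)$ and a hyperplane $W\not\supseteq C$ so that $|C|$ is largest and, subject to this, $|X\cap W|+|C\cap W|$ is largest. Write $X_0=X\cap W$ and $X_1=X\setminus W$, and define $C_0,C_1$ likewise.

Take $x=z_0+z_1$ with $z_0\in C_0$ and $z_1\in C_1$. Each coset of $\{0,x\}$ has one point in $W$. Form $X^*$ from $X$, and $C^*$ from $C$, as follows: whenever the set has exactly one point in a coset, move that point into $W$. Then $0,z_0,z_1\in C^*$.

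The number $T_2(X,C)$ counts zero-sum triples in $X\times X\times C$. Group these by triples of cosets with zero sum. If one of the three sets meets its coset in zero or two points, the count for that group is unchanged by the move. Otherwise the count is at most one before the move and exactly one after it. Hence $(X^*,C^*)$ is a minimizer.

It is also exceptional. Indeed, if $P+C^*=P$, then $P+x=P$, whence $P+C=P$ and $|X\triangle P|=|X^*\triangle P|$. By our choice, therefore, no point moves. That is,

$$
X_1+x\subseteq X_0,\qquad C_1+x\subseteq C_0\qquad\text{for all }x\in C_0+C_1. \tag{4}
$$

In particular, $g_X$ takes the constant value $\gamma=|X_0|-|X_1|$ on $C_0+C_1$, a set containing $C_1$. Also $C_1+C_1\subseteq C_0$.

If $C_0+C_1=C_1$, then $C_0+C_0+C_1=C_1$, so $C_0+C_0\subseteq C_1+C_1\subseteq C_0$. Then $C$ is a subspace, which has been excluded. So there is $z'\in(C_0+C_1)\setminus C_1$, and $z'\notin C$ because $z'\notin W$. By (3), deleting a point of $C_1$ from $C$ changes $\Delta$ by $d_c-\gamma$, and adding $z'$ changes it by $\gamma-d_{c+1}$. Both changes are nonnegative, so

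$$
d_{c+1}\le\gamma\le d_c\le d_{c+1}.
$$

Thus $(X,C\cup\{z'\})$ is a minimizer and $d_{c+1}=d_c$. This pair is nearly periodic, by the maximality of $|C|$. The same $P$ shows that $(X,C)$ is nearly periodic, a contradiction.

Finally, for $X=[0,m)$ and $C=[0,c)$, take $P=[0,uq)$, where $uq$ is a multiple of $q$ nearest to $m$. Then $R$ is empty or lies in a coset of $[0,q/2)\subseteq C$, so (2) holds. □

We shall use the following consequence. If (2) holds and $q/2<m\le q$, then $d=q-m<m$, so $P$ is nonempty and $q\le|\langle C\rangle|\le|P|\le m+d=q$. Hence

$$
P\text{ is a single coset of }\langle C\rangle,\qquad |P|=q,\qquad X=P\setminus R. \tag{5}
$$

THEOREM 1. *For all $m$ and $S$, the minimum of $N_2$ is $(m-d)(m+d-c)/2$. A pair $(D,C)$ attains it if and only if $D=P\triangle R$, where $P+C=P$, $|R|=d$ and $R+R\subseteq C$.*

PROOF. By Lemma 1, $2N_2=m(m-c)+\partial(D,C)$, so Lemma 2 gives the bound and the condition for equality. The bound is attained by $([n-m,n),[0,c))$, because $[n-m,n)$ is a translate of $[0,m)$. □

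If $m\le q/2$, then $d=m$ and the minimum is zero. Every case with a positive minimum thus has $m>q/2$.

## 3. Design pairs with minimum aberration.

3.1. *Sets with many short words.* It turns out that the cosets making up $P$ should form as many short words as possible. Put $\lambda(a)=\tau_3([1,a+1))$. Part (i) of the next lemma is known; see Chen and Hedayat (1996), Samotij and Sudakov (2016) and Theorem 1.6 of Huczynska, Rakhmonov and Yip (2026). We include its short derivation.

LEMMA 3. *Let $X$ be a set of $a\ge1$ nonzero vectors in a binary vector space.*

(i) *We have $\tau_3(X)\le\lambda(a)$. Equality holds if and only if $X=G\setminus(E\cup\{0\})$, where $G$ is a subspace with $|G|/2\le a<|G|$, $E\subseteq G\setminus\{0\}$ and $\tau_3(E)=0$. Otherwise $\tau_3(X)\le\lambda(a)-6$.*

(ii) *Let $\tau_3(X)=\lambda(a)$. If $a+2$ is a power of two, then $X=G\setminus\{0,\beta\}$ for some $\beta\ne0$, and its period is $\{0,\beta\}$. Otherwise its period is $\{0\}$.*

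(iii) *Among the sets with $\tau_3(X)=\lambda(a)$, those with the largest $\tau_4(X)$ are exactly the sets isomorphic to $[1,a+1)$.*

PROOF. Apply Lemma 2 with both sets equal to $X\cup\{0\}$, for which $T_2=\tau_3(X)+3a+1$. By (5), equality holds exactly for the sets described in (i), with $G=P$ and $E=R$. The set $[1,a+1)$ is one of them. Since $\tau_3(X)=6A_3(X)$, part (i) follows.

The period of $X$ lies in $G$ and equals that of $E\cup\{0\}$. If it contains $\beta\neq0$, then $\beta\in E$. Any other $x\in E$ would give $x+\beta\in E$, contrary to $\tau_3(E)=0$. So $E=\{\beta\}$ and $a+2=|G|$. Conversely, if $a+2$ is a power of two, then $|G|=a+2$ and $|E|=1$. This proves (ii).

For (iii), we first claim that the $e$-sets $E$ with the largest $\tau_4$ are exactly the affine images of $[0,e)$. We use induction on $e$, the case $e\le1$ being trivial. Order the vectors as $z_1=0,z_2,\ldots$ so that $g_E(z_i)$ is nondecreasing. With $d_i$ computed for $m=e$, put $x_i=e-g_E(z_i)$ and $y_i=e-d_i$. Then $\tau_4(E)=\sum x_i^2$. By Lemma 2 and (3), all partial sums of $y_i-x_i$ are nonnegative, and $\tau_4([0,e))=\sum y_i^2$. As $x_i$ is nonnegative and nonincreasing, summation by parts gives $\sum x_i(y_i-x_i)\ge0$. Therefore

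$$
\sum y_i^2-\sum x_i^2=\sum(y_i-x_i)^2+2\sum x_i(y_i-x_i)\ge0,
$$

and equality forces $x_i=y_i$ for all $i$.

In that event, let $h$ be the least power of two with $h\ge e$. Lemma 2 holds with equality for $(E,\{z_1,\ldots,z_h\})$. By (5), $E$ lies in a coset of size $h$, which we may take to be $[0,h)$. By Lemma 1(ii), $[0,h)\setminus E$ has the same $\tau_4$ as $[e,h)$, a translate of $[0,h-e)$. Since $h-e<e$, induction gives an affine bijection of $[0,h)$ that maps $[0,h)\setminus E$ to $[e,h)$. It maps $E$ to $[0,e)$, which proves the claim.

Now let $X$ be as in (i), with $e=|E|$, and identify $G$ with $[0,|G|)$. Since $\tau_3(E)=0$, we have $\tau_4(E\cup\{0\})=\tau_4(E)+6e+1$. By Lemma 1(ii), $\tau_4(X)-\tau_4(E)$ is thus a constant. The set $E_0=[a+1,|G|)$ is a translate of $[0,e)$ with $\tau_3(E_0)=0$. So $\tau_4(X)$ is largest exactly when $E$ is an affine image of $E_0$.

If $e=0$, we are done. Otherwise each of $E$ and $E_0$ fills more than half of its affine hull. If the hull of $E$ contained $0$, it would equal $E+E$, contrary to $\tau_3(E)=0$. The same holds for $E_0$. An affine bijection between two flats that miss $0$ extends to a linear bijection of $G$, so $X$ is isomorphic to $[1,a+1)$. □

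3.2. *The main result.* Write $m=aq+b$ with $0\le b<q$, and put

$$
\ell=\begin{cases}2q,&\text{if }a+2\text{ is a power of two},\\ q,&\text{otherwise}.\end{cases}
$$

THEOREM 2. *Suppose that $m>q/2$.*

(i) *If $b\le q/2$ and $b+c\le\ell$, then a pair has minimum aberration if and only if it is isomorphic to*

$$
\bigl([\ell,\ell+aq)\cup R,\ C\bigr),
$$

*where $(R,C)$ is a minimum aberration $(b,c)$-pair in the $\ell$-run space $[0,\ell)$. This smaller pair has $N_2=0$.*

(ii) *In all other cases, $\bigl([q,q+m),\ [0,c)\bigr)$ has minimum aberration.*

PROOF. Let $(D,C)$ have minimum aberration, and write $D=P\triangle R$ as in Theorem 1. Put $L=\langle C\rangle$, and fix a subspace $U\subseteq L$ of size $q$. The set $P$ is a union of cosets of $L$. It misses $L$, since otherwise $C\subseteq R$, whereas $d<c$. The set $R$ lies in a single coset $K$ of $L$, where we take $K=L$ if $R$ is empty. Call the pair *inner* if $K=L$, and *outer* otherwise.

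We have $1_D=1_P\pm1_R$. Any convolution involving $1_P$ is constant on the cosets of $L$, and $1_P*1_R=d\,1_{P+K}$. Expanding the $j$-fold convolution of $1_D$ gives

$$
T_j(D,C)=c\,\Gamma_j+(\pm1)^jT_j(R,C), \tag{6}
$$

where $\Gamma_j$ depends only on $P$, $K$ and $d$. This identity is valid for any subspace $L$ that contains $C$, lies in the period of $P$ and has $R$ in one of its cosets.

*Step 1: inner pairs.* Here $D$ is the disjoint union of $P$ and $R$, so $b=d\le q/2$ and $|P|=aq$. Since $m>q/2$, we have $a\ge1$. Let $X=P/U$, a set of $a$ nonzero vectors of $V/U$. Counting tuples by their number $i$ of entries in $P$, we obtain

$$
T_j(D,C)=c\sum_{i=2}^j\binom ji b^{j-i}q^{i-1}\tau_i(X)+T_j(R,C), \tag{7}
$$

with $0^0=1$. In particular,

$$
T_3(D,C)=cq^2\tau_3(X)+3cqab+T_3(R,C),\qquad 0\le T_3(R,C)\le b^3. \tag{8}
$$

These formulas use only that $0\notin P$ and that $R$, $C$ and $U$ lie in the period of $P$.

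*Step 2: outer pairs.* Here $d>0$, so $0<b<q$. The term $T_j(R,C)$ in (6) is zero for odd $j$ and at most $d^j$ for even $j$. Choose a hyperplane $U'$ of $U$, a $c$-set $C'$ with $U'\subseteq C'\subseteq U$, and a $d$-set $R'$ in a coset of $U'$ contained in $K$. Put $D'=P\triangle R'$. Then $(D',C')$ is an $(m,c)$-pair, and $T_j(R',C')$ is zero for odd $j$ and $d^j$ for even $j$. By (6), $T_j(D',C')\ge T_j(D,C)$ for all $j$. So the two pairs have the same moments. We call a pair of the form $(D',C')$ *standard*.

The set $D'$ consists of $a$ cosets of $U$, which form a set $X$ of nonzero vectors of $V/U$, and of $b$ points in another nonzero coset $\beta$. Put $\theta=b/q$, $X^+=X\cup\{\beta\}$ and $\sigma_i=T_i(X,\{\beta\})$, with $\tau_0=1$ and $\sigma_0=0$. Then $T_j(D',U)=q^jF_j(\theta)$, where

$$
F_j(\theta)=\sum_{i\text{ even}}\binom ji\theta^i\tau_{j-i}(X)+\sum_{i\text{ odd}}\binom ji\theta^i\sigma_{j-i},\qquad F_j(1)=\tau_j(X^+). \tag{9}
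$$

Apply (6), with $U$ in place of $L$, to both $(D',C')$ and $(D',U)$. This gives

$$
T_j(D',C')=cq^{j-1}F_j(\theta)+\kappa_j, \tag{10}
$$

where $\kappa_j=0$ for odd $j$ and $\kappa_j=(1-c/q)d^j$ for even $j$. Since $\tau_1(X)=\sigma_1=0$ and $\tau_2(X)=a$, it follows that

$$
T_3(D',C')=cq^2\tau_3(X)+3cqb\sigma_2=cq\{(q-b)\tau_3(X)+b\tau_3(X^+)\}, \tag{11}
$$

$$
T_4(D',C')=cq^2\{(q-b)\tau_4(X)+b\tau_4(X^+)\}+\text{constant}. \tag{12}
$$

*Step 3: proof of* (i). Here $a\ge1$ and $d=b$. Put $P_0=[\ell,\ell+aq)$. From $n\ge m+c>aq$ we get $n/q\ge a+1$. If $\ell=2q$, then $a+1$ is odd and at least three, so $n/q\ge a+2$. Thus $P_0\subseteq V$ in both cases. The set $X_0=P_0/[0,q)$ is isomorphic to $[1,a+1)$. This is clear if $\ell=q$. If $\ell=2q$, both sets arise from a subspace of size $a+2$ by deleting zero and one other vector. The period of $P_0$ is $[0,\ell)$.

By Theorem 1, there is a $(b,c)$-pair $(R_0,C_0)$ in $[0,\ell)$ with $N_2=0$, that is, with $R_0+R_0\subseteq C_0$. Then $(P_0\cup R_0,C_0)$ has weak minimum aberration. Applying (8) to it, we obtain

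$$
T_3(D,C)\ge cq^2\lambda(a)+3cqab. \tag{13}
$$

If $(D,C)$ is inner, then (8), (13) and $6cq^2>b^3$ force $\tau_3(X)=\lambda(a)$.

If $(D,C)$ is outer, then (11), (13) and $\sigma_2\le a$ force $\tau_3(X)=\lambda(a)$ and $X+\beta=X$. By Lemma 3(ii), $a$ is even and the period of $X$ is $\{0,\beta\}$. Now $P/U$ is either $X$ or $X^+$, and its period contains $L/U$. In the first case $L/U\subseteq\{0,\beta\}$, while $\beta\notin L/U$ because $K\ne L$. In the second case $|P/U|$ is odd. In either case $L=U$ and $K=\beta$. So $D$ consists of the cosets in $X$ and $b$ points of $\beta$. Rename these two parts $P$ and $R$. Then $R\cup C$ lies in the period $U\cup\beta$ of $P$.

For both types we now have $D=P\cup R$, with $\tau_3(P/U)=\lambda(a)$ and with $R\cup C$ in the period of $P$. By Lemma 3(ii), this period has size $\ell$. We may take it to be $[0,\ell)$, with $U=[0,q)$.

Replace $P$ by $P_0$, keeping $(R,C)$. By (7), this preserves $T_2$ and $T_3$ and changes $T_4$ by $cq^3\{\tau_4(X_0)-\tau_4(X)\}$. The change cannot be positive, so Lemma 3(iii) shows that $X$ is isomorphic to $X_0$. Lift this isomorphism to $V$. It maps $P$ to $P_0$, and hence the period of $P$ to $[0,\ell)$.

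Every minimum aberration pair is therefore isomorphic to some $(P_0\cup R,C)$, with $(R,C)$ a $(b,c)$-pair in $[0,\ell)$. For all pairs of this form, the sum in (7) is the same. The optimal ones are thus exactly those for which $(R,C)$ has minimum aberration.

*Step 4: proof of* (ii). Here $b+c>q$. So $b>0$ and $n\ge m+c>(a+1)q$, whence $n\ge(a+2)q$. The proposed pair therefore exists. It is standard, with $U=[0,q)$, $U'=[0,q/2)$, $X=[1,a+1)$ and $X^+=[1,a+2)$, and it has weak minimum aberration by Theorem 1. By (11), its third moment is

$$
T^\circ=cq\{(q-b)\lambda(a)+b\lambda(a+1)\}.
$$

Suppose that $(D,C)$ is inner. Then $b\le q/2$, so $\ell<b+c<2q$, and $a+2$ is not a power of two. Also $|L|\ge b+c>q$, so there is a nonzero $\beta\in L/U$. It lies in the period of $X$ but not in $X$. Hence $\tau_3(X\cup\{\beta\})=\tau_3(X)+3a$, and Lemma 3 gives $\tau_3(X)\le\lambda(a)-6$. By (8),

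$$
\begin{aligned}
T_3(D,C)&\le cq\{(q-b)\tau_3(X)+b\tau_3(X\cup\{\beta\})\}+b^3\\
&\le T^\circ-6cq(q-b)+b^3<T^\circ,
\end{aligned}
$$

a contradiction.

So $(D,C)$ is outer, and by Step 2 we may assume that it is standard. Since $0<b<q$, (11) forces $\tau_3(X)=\lambda(a)$ and $\tau_3(X^+)=\lambda(a+1)$. Then (12) and Lemma 3(iii) force $X$ and $X^+$ to be isomorphic to $[1,a+1)$ and $[1,a+2)$, respectively. (The statements about $X$ are trivial if $a=0$.) This fixes $\tau_j(X)$ and $\tau_j(X^+)$ for all $j$. The equations $F_j(1)=\tau_j(X^+)$ in (9) then determine $\sigma_1,\sigma_2,\ldots$ recursively. By (10), $(D,C)$ has the same moments as the proposed pair, which therefore has minimum aberration. □

For $S=0$ and $m\ge n/2$, we have $b+c=q=\ell$, and part (i) is the reduction of Juan and Palomo (2002) and Butler (2003). Part (ii) and the case $\ell=2q$ do not occur there. Consecutive columns in Yates order are also optimal under the general minimum lower order confounding criterion [Li, Zhao and Zhang (2011)]. That criterion selects the last $m$ columns, whereas part (ii) starts at column $q$.

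Theorem 2 is fully explicit in part (ii), and in part (i) when $b=0$. It does not solve the case $m\le q/2$, to which the rest of part (i) is reduced. Already for $S=0$, that case contains the open problem of finding the maximum resolution of a regular design.

## 4. Applications.

4.1. *The designs of Cheng and Tang.* Theorem 3 of Cheng and Tang (2005) states that a partition with $D_1=H_k\setminus H_r$, where $1\le r\le k-1$, has weak minimum aberration. We can now decide when it has minimum aberration.

COROLLARY 1. *A partition with $D_1=H_k\setminus H_r$ has minimum aberration if and only if $S<3\cdot2^{r-2}$.*

PROOF. Here $m=n-2^r$, $c=2^r-S$ and $b=0$, so Theorem 2(i) applies. The period of $D_1$ has size $2^r$, while that of a minimum aberration design has size $\ell\le2q$. So $q\ge2^{r-1}$ is necessary, and this is equivalent to $c>2^{r-2}$.

Conversely, if $q=2^r$, then $a+1=n/q$ and $\ell=q$. If $q=2^{r-1}$, then $a+2=n/q$ and $\ell=2q$. In both cases $D_1=[\ell,n)$, as Theorem 2(i) requires. □

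In particular, their blocked designs with $m_1<r$ blocking factors have minimum aberration, since then $S=2^{m_1}-1<2^{r-1}$.

4.2. *Important 2-factor interactions.* Represent the $S$ important interactions by the edges of a graph on the $m$ factors. A pair is usable if the factors can be assigned to $D$ so that the edges receive exactly the columns of $D_2$. A usable pair that is optimal among all pairs is optimal for the given graph. We continue to use (1), whose $N_2$ includes the constant $S$ contributed by the important interactions themselves.

PROPOSITION 1. *Let $m\ge n/2$ and $1\le S\le n-1-m$.*

(i) *If the important interactions share a common factor, then the pairs in Theorem 2 are usable, and so have minimum aberration for this requirement set.*

(ii) *If the graph is any forest and $7S\le n-m$, then some usable pair attains the minimum of $N_2$ in Theorem 1.*

PROOF. Since $c\le n/2$, we have $q\le n/2$ and $aq\ge n/2$. In Theorem 2(i) we also have $\ell\le n/2$. Thus in both parts of that theorem, $D$ contains an interval $[u,u+n/2)$ with $1\le u\le n/2$. Let $x$ be the vector labelled $n/2$. The interval contains $x$, and it contains exactly one of $z$ and $z+x$ for every $z$. So $x+D_2\subseteq D\setminus\{x\}$. Assigning the common factor to $x$ and its partners to $x+D_2$ proves (i).

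For (ii), put $f=n-m=c+S$ and $e=\max(f-q,0)$. We have $6S\le c\le q$, so $q/2<f\le7q/6$, $d=|f-q|$ and $e\le S$. If $e>0$, then $2q\le n/2$. We shall give $e$ of the edges columns in $[q,3q/2)$, and the others columns in $[q/2,q)$. All these columns lie in $[0,n/2)$.

Order the at most $2S$ nonisolated vertices so that each has at most one earlier neighbour, and place them successively in $[n/2,n)$. A vertex with no earlier neighbour takes any free column. For any other vertex, the joining edge has $q/2\ge3S$ possible columns. Fewer than $S$ of these are already used by edges, and fewer than $2S$ would put the vertex on an occupied column. So the placement can be completed, and it defines $D_2$.

The set $[0,q)\setminus D_2$ has $q-S+e\ge c$ elements, with equality if $e>0$. Choose a $c$-set $C$ with $[0,q/2)\subseteq C\subseteq[0,q)\setminus D_2$, and let $D=V\setminus(C\cup D_2)$. Then $D$ contains $[n/2,n)$, and the isolated vertices take its remaining columns. Moreover $D=[q,n)\triangle R$, where $R=D\cap[q/2,q)$ if $e=0$, and $R=D_2\cap[q,3q/2)$ if $e>0$. In both cases $|R|=d$ and $R+R\subseteq[0,q/2)\subseteq C$, so Theorem 1 applies. □

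For other graphs, and for block effects in general, an unrestricted optimum need not be usable. Theorems 1 and 2 then give only lower bounds. We end with one example of each part of Theorem 2.

EXAMPLE 1. Consider eight factors in 16 runs, where the interactions of one factor with six of the others are important. Here $c=q=\ell=2$, $a=4$ and $b=0$. Theorem 2(i) gives $D=\{2,\ldots,9\}$ and $C=\{0,1\}$. Assign the common factor to column 8 and its partners to columns $2,\ldots,7$. This design has $(N_2,N_3)=(24,48)$. The resolution IV design $\{8,\ldots,15\}$ given by Theorem 3 of Cheng and Tang (2005) has $(N_2,N_3)=(24,56)$.

EXAMPLE 2. Consider 19 factors in 32 runs with $S=9$, so that $c=q=4$, $a=4$ and $b=3$. Theorem 2(ii) gives $D=\{4,\ldots,22\}$ and $C=\{0,1,2,3\}$. If the nine effects are interactions with a common factor, assign that factor to column 16 and its partners to columns $7,\ldots,15$. From Theorem 1 and (11), $(N_2,N_3)=(144,857)$. The last 19 columns with the same $C$, which form the minimizer supplied by the rearrangement inequality, give $(N_2,N_3)=(144,873)$.
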